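# Iterative Regularization of Hemicontinuous Monotone Variational Inequalities Can Fail for All Step Sizes in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization by a Lipschitz continuous and strongly monotone operator converges for every solvable monotone variational inequality whose operator is weakly continuous along segments. We ask whether the associated projection iteration can always be made to converge as well. In every infinite-dimensional Hilbert space the answer is no. For each regularizer we construct such a problem, strongly monotone and on a bounded set, for which the iterates from a residual set of initial guesses stay away from the solution, for all step sizes and all regularization parameters in $[0,1]$. Extragradient steps do not help. On the other hand, one explicit parameter rule gives norm convergence to the selected solution if the operator is also locally bounded or the constraint set has a relative interior point, and hence always in finite dimensions.

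## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $P_C$ be the metric projection onto $C$, and let $A:C\to H$ be monotone. We consider the variational inequality problem (VIP)

$$x^*\in C,\qquad \langle Ax^*,x-x^*\rangle\ge0,\quad \forall x\in C,\tag{1.1}$$

and denote its solution set by $S$. The operator $A$ is *hemicontinuous* if $A((1-t)x+tx')\to Ax$ weakly as $t\downarrow0$, for all $x,x'\in C$. It is *locally bounded* if it is bounded on a relative neighborhood of each point of $C$.

By a *regularizer* we mean an operator $B:H\to H$ that is $L$-Lipschitz continuous and $\beta$-strongly monotone, with $\beta>0$. If $A$ is hemicontinuous and $\varepsilon>0$, the problem

$$x_\varepsilon\in C,\qquad \langle Ax_\varepsilon+\varepsilon Bx_\varepsilon,x-x_\varepsilon\rangle\ge0,\quad\forall x\in C,\tag{1.2}$$

has exactly one solution [2]. Its behavior as $\varepsilon\to0$ is known.

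**Theorem 1.1** ([1, Theorem 2.2]; see also [3]). *If $A$ is monotone and hemicontinuous, $B$ is a regularizer, and $S\neq\emptyset$, then $x_\varepsilon$ converges in norm to the unique solution $\xi$ of*

$$\xi\in S,\qquad\langle B\xi,x-\xi\rangle\ge0,\quad\forall x\in S.\tag{1.3}$$

Xu and Xu [1] discretize (1.2) by the iteration

$$x_{n+1}=P_C\bigl(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n)\bigr),\qquad x_0\in C,\tag{1.4}$$

with $\gamma_n,\varepsilon_n\in(0,1)$. They prove that $x_n\to\xi$ for suitable parameters, but only for Lipschitz continuous $A$. This difference between their two theorems suggests the following question.

*Under the assumptions of Theorem 1.1 alone, do there always exist parameters for which (1.4) converges to $\xi$?*

The parameters may depend in any way on $A$, $B$, $C$, and $x_0$. A negative answer therefore excludes every adaptive rule and every line search for (1.4).

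The convergence results known to us all assume, or imply, some boundedness of $A$. Bakushinskii and Polyak [4] assume linear growth, and Bruck [5] assumes that the iterates and their images are bounded. Nevanlinna [6] treats operators defined on all of $H$, which are locally bounded by Rockafellar's theorem [7]. The normalized projection methods of [8, 9] require boundedness on bounded sets. The recent $O(n^{-1/2})$ residual estimates for $B=I-x_0$ [10–12] concern Lipschitz operators. In the negative direction, Chidume and Mutangadura [13] found a Lipschitz pseudocontraction for which the Mann iteration fails for all admissible parameters. Regularization removes that obstruction, by [1, Theorem 3.1].

We show that the answer is affirmative exactly when $H$ is finite-dimensional. In Section 2 we give a rule under which (1.4) always converges in norm in the setting of Theorem 1.1. The limit is $\xi$ if $A$ is locally bounded or $C$ has a relative interior point. Section 3 contains the main result. In infinite dimensions, for every regularizer, there is a problem on which all parameters fail from a residual set of initial guesses. In Section 4 we show that, for $B=I$, this already happens in the minimization of a continuous strongly convex function.

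## 2. Iterative Method

Let $Q$ be the orthogonal projection onto the closed linear span of $C-C$, so that $P_C(x-w)=P_C(x-Qw)$ for $x\in C$ and $w\in H$. Fix $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. In (1.4) we take

$$\varepsilon_n=\Bigl(2+\sum_{i<n}\gamma_i\Bigr)^{-1/2},\qquad \gamma_n=\frac{\alpha_n}{\max\{1,\|Q(Ax_n+\varepsilon_nBx_n)\|\}}.\tag{2.1}$$

The normalization is that of [8, 9], and the comparison with $x_{\varepsilon_n}$ in the proof below is the classical one of [1, 4, 5]. The additional work concerns the case $\sum\gamma_n<\infty$, which can now occur.

**Theorem 2.1.** *Assume that*

(a) *$A:C\to H$ is monotone and hemicontinuous,*

(b) *$B$ is a regularizer,*

(c) *$S$ is nonempty.*

*Then the sequence generated by (1.4) and (2.1) converges in norm, for every $x_0\in C$. Its limit is either $\xi$ or a point at which $A$ is not locally bounded. If $C$ has an interior point relative to its closed affine hull, the limit is $\xi$.*

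We shall use the following lemma.

**Lemma 2.2** (cf. [14]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\sigma_n+\delta_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\sigma_n\to0$, $\delta_n\ge0$, and $\sum\delta_n<\infty$. Then $a_n\to0$.*

*Proof of Theorem 2.1.* Since $P_C$ is nonexpansive, for every $z\in C$ we have

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma_n\langle Ax_n+\varepsilon_nBx_n,x_n-z\rangle+\alpha_n^2.\tag{2.2}$$

Take $z=\xi$, and note that $\langle Ax_n,x_n-\xi\rangle\ge0$ and $2\langle Bx_n,x_n-\xi\rangle\ge\beta\|x_n-\xi\|^2-\|B\xi\|^2/\beta$. As soon as $\beta\gamma_n\le1$, we obtain

$$\|x_{n+1}-\xi\|^2\le\max\bigl\{\|x_n-\xi\|^2,\ \|B\xi\|^2/\beta^2\bigr\}+\alpha_n^2 .$$

Thus $\{x_n\}$ and $\{Bx_n\}$ are bounded.

*Case 1: $\sum\gamma_n=\infty$.* Then $\varepsilon_n\downarrow0$ and $\sum\gamma_n\varepsilon_n\ge\int_0^\infty(2+t)^{-1/2}dt=\infty$. By Theorem 1.1, $z_n:=x_{\varepsilon_n}\to\xi$. Adding the inequalities (1.2) for $z_n$ and $z_{n+1}$, each tested at the other point, gives

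$$\beta\|z_{n+1}-z_n\|\le\Bigl(1-\frac{\varepsilon_{n+1}}{\varepsilon_n}\Bigr)\|Bz_{n+1}\|\le\gamma_n\varepsilon_n^2\|Bz_{n+1}\|.$$

Moreover, $\langle Ax_n+\varepsilon_nBx_n,x_n-z_n\rangle\ge\beta\varepsilon_n\|x_n-z_n\|^2$. Hence (2.2) yields, for some constant $M$,

$$\|x_{n+1}-z_{n+1}\|^2\le(1-2\beta\gamma_n\varepsilon_n)\|x_n-z_n\|^2+M\gamma_n\varepsilon_n^2+\alpha_n^2 .$$

Lemma 2.2, applied for large $n$, shows that $x_n\to\xi$.

*Case 2: $\sum\gamma_n<\infty$.* The sets

$$C_k=\{z\in C:\ \langle Ax,x-z\rangle\ge-k\|x-z\|\ \text{ for all }x\in C\},\qquad k\ge1,$$

are closed. They cover $C$, because $z\in C_k$ when $\|Az\|\le k$. For each bounded subset $D$ of some $C_k$, summation of (2.2) gives a sequence $\delta_n\to0$ such that

$$\|x_m-z\|^2\le\|x_n-z\|^2+\delta_n,\qquad m\ge n,\ z\in D.\tag{2.3}$$

In particular, $\lim\|x_n-z\|$ exists for every $z\in C$. Applying this to two weak cluster points shows that they coincide. So $x_n$ converges weakly to some $\bar x\in C$. Put $\rho=\lim\|x_n-\bar x\|$.

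By Baire's theorem there are $k$, $c\in C$, and $\eta>0$ such that $D=\{z\in C:\|z-c\|\le\eta\}\subset C_k$. Choose $\lambda\in(0,1)$ so small that $c_n=(1-\lambda)c+\lambda x_n\in D$ for all $n$. Taking $z=c_n$ in (2.3) and letting $m\to\infty$, we get $\rho^2+\|\bar x-c_n\|^2\le\|x_n-c_n\|^2+\delta_n$, that is,

$$2\langle x_n-\bar x,c_n-\bar x\rangle\le\|x_n-\bar x\|^2-\rho^2+\delta_n .$$

The left side tends to $2\lambda\rho^2$ and the right side to $0$. Therefore $x_n\to\bar x$ in norm. Since $\sum\alpha_n=\infty$, (2.1) shows that $\{Ax_n\}$ is unbounded, so $A$ is not locally bounded at $\bar x$.

Finally, we exclude Case 2 when $C$ has relative interior points. Such points are then dense in $C$, so we may take $D$ to be a full ball of the closed affine hull. Since $D\subset C_k$,

$$\langle Ax_n,x_n-c\rangle\ge\eta\|QAx_n\|-k(\|x_n-c\|+\eta).$$

Summing (2.2) with $z=c$ gives $\sum\gamma_n\|QAx_n\|<\infty$. By (2.1), this implies $\sum\alpha_n<\infty$, a contradiction. □

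*Remark 2.3.* The last assertion is not a consequence of local boundedness, even in the plane. On $C=\{(a,b):b\ge a^2\}$, let $A$ be the gradient of the convex function $(a^2/b-1/2)_+^2$, with $A(0,0)=0$. Here and below, $t_+=\max\{t,0\}$. Then $A$ vanishes on an initial part of each segment from the origin, and so it is hemicontinuous. However, $A(a,a^2)=(2/a,-1/a^2)$ for $a\ne0$.

## 3. Nonconvergence

Our example applies to a family of methods that includes (1.4). Given $x\in C$, $\gamma>0$, $\varepsilon\in[0,1]$, and an integer $m\ge1$, put

$$x^{0}=x,\qquad x^{i}=P_C\bigl(x-\gamma(Ax^{i-1}+\varepsilon Bx^{i-1})\bigr)\quad(1\le i\le m),\qquad T_{\gamma,\varepsilon,m}\,x=x^m.\tag{3.1}$$

For $m=1$ this is a step of (1.4). For $m=2$ it is a step of the extragradient method [15] for $A+\varepsilon B$.

**Theorem 3.1.** *Assume that*

(a) *$H$ is infinite-dimensional,*

(b) *$B:H\to H$ is $L$-Lipschitz continuous.*

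*Then there exist a bounded closed convex set $C\subset H$, a hemicontinuous and $1$-strongly monotone operator $A:C\to H$, and a dense $G_\delta$ subset $X$ of $C$ with the following properties.*

(i) *VIP (1.1) has a unique solution $\xi$, and $\|\xi\|=1$.*

(ii) *If $x_0\in X$ and $x_{n+1}=T_{\gamma_n,\varepsilon_n,m_n}x_n$, with arbitrary $\gamma_n>0$, $\varepsilon_n\in[0,1]$, and $m_n\ge1$, then*

$$\langle\xi-x_n,\xi\rangle\ge\tfrac14\|x_0-\xi\|^2,\qquad n\ge0.\tag{3.2}$$

*In particular, for $x_0\in X\setminus\{\xi\}$, the solution does not belong to the closed convex hull of the iterates.*

The idea is as follows. To reach $\xi$, the iterates must cross a sequence of parallel hyperplanes. Near each hyperplane, they meet a large transverse component of $A$. A short step does not reach the hyperplane, and a long step is scaled back by the projection. The transverse component is always renewed in unused coordinates, a device reminiscent of the lower bound constructions of Nemirovski and Yudin [16]. It blows up only in cusps along a curved part of $C$, so it stays bounded on segments. The iterates, however, never leave that curved part.

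We give the construction together with four lemmas. Fix an orthonormal system $e,u_1,v_1,u_2,v_2,\dots$ in $H$, and define the coordinates

$$s(x)=\langle x,e\rangle,\qquad y_j(x)=\langle x,u_j\rangle,\qquad z_j(x)=\langle x,v_j\rangle .$$

We write $y(x)=(y_j(x))_j\in\ell^2$. Let $H_+$ be the set of points in the closed span of the system whose coordinates are all nonnegative. On $H_+$ put

$$q=s^2+\sum_jy_j^2+\sum_jz_j,\qquad C=\{x\in H_+:q(x)\le1\}.\tag{3.3}$$

The function $q$ is convex and lower semicontinuous. Hence $C$ is closed and convex, and it lies in the closed unit ball.

**Lemma 3.2.** *Let $w\in H$ satisfy $\sum_jz_j(w)_+=\infty$, and let $x^+=P_Cw$. Then $q(x^+)=1$, and for some $\mu>0$,*

$$s(x^+)=\frac{s(w)_+}{1+2\mu},\qquad y_j(x^+)=\frac{y_j(w)_+}{1+2\mu},\qquad z_j(x^+)=(z_j(w)-\mu)_+ .\tag{3.4}$$

*Proof.* For $\mu>0$, let $x(\mu)\in H_+$ have the coordinates in (3.4). Coordinatewise minimization shows that it minimizes $\frac12\|x-w\|^2+\mu q(x)$ over $H_+$. Since $z_j(w)\to0$, the function $\mu\mapsto q(x(\mu))$ is finite and continuous. It tends to $\infty$ as $\mu\to0$ and to $0$ as $\mu\to\infty$. Choose $\mu$ with $q(x(\mu))=1$. Then $x(\mu)$ minimizes $\|x-w\|$ over $C$. □

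We first define the Lipschitz part of the operator:

$$\begin{aligned}Rx&=\sum_j|y_j(Bx)|\,u_j-\sum_j|z_j(Bx)|\,v_j,\\ A_0x&=(L+2)x+Rx-\sum_j\frac{v_j}{j}-(L+4+2\|Be\|)\,e .\end{aligned}\tag{3.5}$$

By Bessel's inequality $R$ is $L$-Lipschitz, so $A_0$ is $2$-strongly monotone. For $x\in C$, with $s=s(x)$, we have $\sum_jz_j(x)\le1-s^2$, and therefore

$$\langle A_0e,x-e\rangle\ge2(1+\|Be\|)(1-s)-(1+\|Be\|)(1-s^2)\ge0.\tag{3.6}$$

Set $K=1+\sup_{x\in C}(\|A_0x\|+\|Bx\|)$.

Next we prescribe the size of the transverse component. Let

$$W=\{1\}\cup\{1-2^{-k}:k\ge0\}.$$

Put $\omega_1(s)=1-s$. Let $\omega_2\ge0$ be a $C^\infty$ function on $\mathbb R$ whose zero set is the closed set $W$, scaled to be $1$-Lipschitz on $[0,1]$. Thus $\omega_2(s)\le\operatorname{dist}(s,W)\le1$ on $[0,1]$. We also regard $\omega_1,\omega_2$ as functions on $C$, through the coordinate $s$.

Let $r=1-q$, and let $\tau(x)$ be the number of integers $k\ge1$ with $\sum_{i\ge k}y_i(x)^2>1/4$. Define on $C$

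$$N=-1+1000K^2\Bigl(\tau+\sum_{l=1}^2\frac{\mathbf 1_{\{r<\omega_l^2\}}}{\omega_l^2}\Bigr).\tag{3.7}$$

Here and in the next proof, a fraction with zero numerator is read as zero.

Call a function on $C$ *regular of order $j$* if it depends only on the $2j-1$ coordinates $s,y_i,z_i$ $(i<j)$ and has a locally Lipschitz gradient near the image of $C$ in $\mathbb R^{2j-1}$. That image is compact and convex, so the gradient of such a function is bounded and Lipschitz on $C$.

**Lemma 3.3.** *The function $N$ is bounded on each segment of $C$. Moreover, there are functions $N_j$, regular of order $j$, such that $-1\le N_j\le N$ and, for each $x\in C$, $N_j(x)=N(x)$ for all large $j$.*

*Proof.* Consider $x_t=(1-t)x+tx'$, with $x,x'\in C$, and put $\Delta=s(x')-s(x)$. By convexity of the tail sums, $\tau(x_t)\le\max\{\tau(x),\tau(x')\}<\infty$. If $\Delta=0$, each $\omega_l$ is constant on the segment, and $N$ is bounded there.

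If $\Delta\ne0$, the term $s^2$ in $q$ gives $r(x_t)\ge t(1-t)\Delta^2$. Suppose that $N$ is unbounded on the segment. Then, for some $l$ and some sequence $t_n$,

$$t_n(1-t_n)\Delta^2<\omega_l(x_{t_n})^2\to0 .$$

Passing to a subsequence and exchanging the endpoints if necessary, we may assume that $t_n\to0$. Then $\omega_l(x)=0$, so $\omega_l(x_{t_n})^2\le t_n^2\Delta^2$. This gives $t_n(1-t_n)<t_n^2$, which is false for large $n$.

For the second assertion, fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Let $r_j=1-s^2-\sum_{i<j}(y_i^2+z_i)$, so that $r_j\downarrow r\ge0$ on $C$. Put

$$N_j=-1+1000K^2\Biggl(\sum_{k<j}\theta\Bigl(j\Bigl(\sum_{k\le i<j}y_i^2-\frac14\Bigr)\Bigr)+\sum_{l=1}^2\frac{\theta\bigl(j(\omega_l^2-r_j)-1\bigr)}{\omega_l^2}\Biggr).$$

On the open set where $r_j>-1/(2j)$, the $l$th numerator vanishes whenever $\omega_l^2\le1/(2j)$. So $N_j$ is smooth there.

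At a given point of $C$, each $\theta$-term is zero for all $j$ if the corresponding strict inequality in the definition of $N$ fails. If that inequality holds, the term equals $1$ for large $j$. Only finitely many of these inequalities hold, and the assertion follows. □

Now define recursively, for $j=1,2,\dots$,

$$\chi_j=\theta\Bigl(1+j\Bigl(N_j-\sum_{i<j}p_i^2\Bigr)\Bigr),\qquad p_j=\Bigl(\chi_j-\frac{y_j}{b_j}\Bigr)_+,\qquad\psi_j=\frac{b_j}{2}\,p_j^2 .\tag{3.8}$$

Since $t\mapsto t_+^2$ has a Lipschitz derivative, induction shows that $\chi_j$ is regular of order $j$. It involves only $b_1,\dots,b_{j-1}$. We choose $b_j\in(0,2^{-j}]$ so small that $b_j\nabla\chi_j$ has norm at most $2^{-j}$ on $C$ and is $2^{-j}$-Lipschitz there. On $C$ we have $0\le p_j\le\chi_j\le1$, and

$$\chi_j=1\ \text{ if }\sum_{i<j}p_i^2\le N_j,\qquad\quad\chi_j=0\ \text{ if }\sum_{i<j}p_i^2\ge N_j+\frac1j .\tag{3.9}$$

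Finally, put $p(x)=\sum_jp_j(x)u_j$ and

$$A=A_0+\sum_j\nabla\psi_j=A_0-p+\sum_jb_jp_j\nabla\chi_j,\tag{3.10}$$

$$X=\{x\in C:\ q(x)=1,\ \text{ and }\ y_j(x)<b_j/2\ \text{ for infinitely many }j\}.\tag{3.11}$$

**Lemma 3.4.** *The series in (3.10) converge in norm at every point of $C$, and the following hold.*

(a) *$\|Ax+\varepsilon Bx+p(x)\|\le K$ for $x\in C$ and $\varepsilon\in[0,1]$.*

(b) *$A$ is hemicontinuous and $1$-strongly monotone, and $S=\{e\}$.*

(c) *If $x\in X$, then $\|p(x)\|^2>N(x)$, and $Ax-A_0x$ has only finitely many nonzero coordinates.*

*Proof.* If $p_j(x)>0$, then (3.9) gives $\sum_{i\le j}p_i(x)^2\le N(x)+2$. Hence

$$\|p(x)\|^2\le N(x)+2,\qquad x\in C.\tag{3.12}$$

The series $\sum_jb_jp_j\nabla\chi_j$ converges uniformly to a continuous map of norm at most $1$. This proves convergence and (a).

By (3.12) and Lemma 3.3, $p$ is bounded on each segment. Its coordinates are continuous, so it is weakly continuous on each segment. Thus $A$ is hemicontinuous. Next, on $C$,

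$$\psi_j=\max_{0\le t\le1}\Bigl\{t(b_j\chi_j-y_j)-\frac{b_jt^2}{2}\Bigr\}.$$

By the choice of $b_j$, each function in braces becomes convex on $C$ when $2^{-j-1}\|x\|^2$ is added. So does $\psi_j$, and therefore $\nabla\psi_j+2^{-j}I$ is monotone on $C$. Summing over $j$, we see that $A-A_0+I$ is monotone. Hence $A$ is $1$-strongly monotone.

At the point $e$ we have $N=-1$, so all $\chi_j$ and $p_j$ vanish there. Thus $Ae=A_0e$, and $e\in S$ by (3.6). Strong monotonicity gives uniqueness, which proves (b).

Let $x\in X$, and suppose that $\|p(x)\|^2\le N(x)$. By Lemma 3.3 and (3.9), $\chi_j(x)=1$ for all large $j$. Then $p_j(x)>1/2$ for infinitely many $j$, contrary to (3.12). So $\|p(x)\|^2>N(x)$. Because this inequality is strict, (3.9) gives $p_j(x)=\chi_j(x)=0$ for all large $j$. Now (c) follows from (3.10). □

**Lemma 3.5.** *Let $x\in X$, $\gamma>0$, and $\varepsilon\in[0,1]$. Then all the points $x^i$ in (3.1) belong to $X$. If $\omega$ is one of the numbers $\omega_1(x),\omega_2(x)$ and $\omega>0$, then*

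$$s(x^i)<s(x)+\frac\omega2,\qquad i\ge0.\tag{3.13}$$

*Proof.* Let $x'\in X$, and put $w=x-\gamma(Ax'+\varepsilon Bx')$ and $x^+=P_Cw$. By Lemma 3.4(c) and (3.5), for all large $j$,

$$y_j(w)\le y_j(x),\qquad z_j(w)\ge\frac\gamma j-\gamma(L+2)z_j(x').$$

Since $\sum_jz_j(x')\le1$, Lemma 3.2 applies. It gives $q(x^+)=1$, and $y_j(x^+)\le y_j(x)$ for all large $j$. Thus $x^+\in X$, and the first assertion follows by induction. From (3.4) and Lemma 3.4(a) we also obtain

$$s(x^+)\le s(x)+\frac{\gamma K}{1+2\mu}.\tag{3.14}$$

This proves (3.13) when $\gamma K<\omega/2$.

Assume now that $\gamma K\ge\omega/2$, and put $\nu=3K/\omega$. Then $1+\gamma K\le\gamma\nu$. We claim that

$$\|p(x')\|\ge10\nu\quad\Longrightarrow\quad s(x^+)<s(x)+\frac\omega2\ \text{ and }\ \|p(x^+)\|\ge10\nu .\tag{3.15}$$

Since $r(x)=0<\omega^2$, we have $\|p(x)\|^2>N(x)\ge1000K^2/\omega^2-1\ge100\nu^2$. So (3.15) implies (3.13) by induction on $i$.

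To prove the claim, let $\ell=\gamma\|p(x')\|$, so that $\ell\ge10\gamma\nu\ge10$. By Lemma 3.4(a),

$$\|w-\gamma p(x')\|\le1+\gamma K\le\ell/10 .\tag{3.16}$$

The coordinates of $p(x')$ are nonnegative, so also

$$\|y(w)_+-\gamma\,y(p(x'))\|\le\ell/10 .\tag{3.17}$$

As $\|y(x^+)\|\le1$, (3.4) and (3.17) give $1+2\mu\ge\|y(w)_+\|\ge9\ell/10$. By (3.14), $s(x^+)\le s(x)+K/(9\nu)<s(x)+\omega/2$.

Furthermore, $\mu\ge4\ell/10$, while $z_j(w)\le\ell/10$ by (3.16). So all $z_j(x^+)$ vanish, and the equality $q(x^+)=1$ gives $1+2\mu\le\|w\|\le11\ell/10$.

Let $k$ be an integer with $1\le k\le\nu^2+1$. Since $p_j\le1$, the first $k-1$ entries of $\gamma\,y(p(x'))$ have norm at most $\gamma\nu\le\ell/10$. By (3.17) and (3.4),

$$\Bigl(\sum_{j\ge k}y_j(x^+)^2\Bigr)^{1/2}\ge\frac{8\ell/10}{11\ell/10}>\frac12 .$$

Hence $\tau(x^+)\ge\nu^2$. Since $x^+\in X$, Lemma 3.4(c) gives $\|p(x^+)\|^2>1000\nu^2-1\ge100\nu^2$. This proves (3.15). □

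*Proof of Theorem 3.1.* Lemma 3.4 gives the stated properties of $A$, and (i) with $\xi=e$.

The set $X$ is the intersection over $k\ge1$ of the relatively open sets

$$\{x\in C:q(x)>1-1/k\},\qquad\{x\in C:y_j(x)<b_j/2\text{ for some }j\ge k\}.$$

The first set is dense in $C$, because adding $r(x)/n$ to each of $z_1(x),\dots,z_n(x)$ makes $q$ equal to $1$ and moves $x$ by at most $n^{-1/2}$. The second is dense because we may replace $y_j(x)$ by $0$ for one large $j$. By Baire's theorem, $X$ is a dense $G_\delta$ subset of $C$.

Let $x_0\in X$. We may assume that $x_0\neq e$, since otherwise (3.2) is trivial. By Lemma 3.5, all $x_n$ belong to $X$. Put $d_n=1-s(x_n)$, and choose $k\ge1$ with $2^{-k}<d_0\le2^{-k+1}$. We show by induction that $d_n>2^{-k}$ for all $n$.

If $s(x_n)\in W$, then $d_n>2^{-k}$ implies $d_n\ge2^{-k+1}$. So (3.13) with $\omega_1$ gives $d_{n+1}>d_n/2\ge2^{-k}$. If $s(x_n)\notin W$, then

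$$0<\omega_2(x_n)\le\operatorname{dist}(s(x_n),W)\le d_n-2^{-k},$$

and (3.13) with $\omega_2$ again gives $d_{n+1}>2^{-k}$.

Consequently $\langle e-x_n,e\rangle=d_n>d_0/2$ for all $n$. Since $\|x_0\|\le1$, we have $\|x_0-e\|^2\le2d_0$, and (3.2) follows. □

Every nonempty finite-dimensional convex set has a relative interior point. Theorems 2.1 and 3.1 therefore settle the question of Section 1.

**Corollary 3.6.** *Let $B$ be a regularizer on $H$. The following are equivalent.*

(i) *For all $C$ and $A$ as in Theorem 1.1 and every $x_0\in C$, there are $\gamma_n,\varepsilon_n\in(0,1)$ for which (1.4) converges to $\xi$ in norm.*

(ii) *$H$ is finite-dimensional.*

*The same holds with weak convergence in (i).*

*Remark 3.7.* Theorem 2.1 shows that, when $B$ is a regularizer, two features of the example are unavoidable: $A$ is not locally bounded, and $C$ has no relative interior point. In particular, by [7], $A$ has no monotone extension to a neighborhood of $C$. We do not know whether such an example exists with $C$ compact, or with $A$ norm continuous along segments.

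## 4. Application

Let $\varphi:C\to\mathbb R$ be convex, and consider the problem

$$\min_{x\in C}\varphi(x).\tag{4.1}$$

We say that $\varphi$ has a *hemicontinuous gradient on $C$* if there is a hemicontinuous map $\nabla\varphi:C\to H$ such that

$$\varphi(x')-\varphi(x)=\int_0^1\langle\nabla\varphi(x+t(x'-x)),x'-x\rangle\,dt,\qquad x,x'\in C.\tag{4.2}$$

Then $\nabla\varphi$ is monotone, and (4.1) is equivalent to VIP (1.1) with $A=\nabla\varphi$. For $B=I$, (1.4) becomes

$$x_{n+1}=P_C\bigl(x_n-\gamma_n(\nabla\varphi(x_n)+\varepsilon_nx_n)\bigr).\tag{4.3}$$

**Theorem 4.1.** (a) *Assume that $\varphi$ is convex with a hemicontinuous gradient on $C$ and that (4.1) has a solution. Assume also that $\nabla\varphi$ is locally bounded, or that $C$ has an interior point relative to its closed affine hull. Then (4.3), with the parameters (2.1), converges in norm to the minimum-norm solution of (4.1).*

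(b) *In every infinite-dimensional $H$ there are a bounded closed convex set $C$, a continuous strongly convex function $\varphi$ with a hemicontinuous gradient on $C$, and a dense $G_\delta$ subset $X$ of $C$ with the following property. If $\xi$ is the minimizer and $x_0\in X$, then for all $\gamma_n>0$ and $\varepsilon_n\in[0,1]$ the sequence (4.3) satisfies*

$$\varphi(x_n)-\varphi(\xi)\ge\tfrac1{32}\|x_0-\xi\|^4,\qquad n\ge0.\tag{4.4}$$

*Proof.* Part (a) is Theorem 2.1 with $B=I$.

For (b), use the construction of Section 3 with $B=I$. On $C$, the map $R$ agrees with the bounded self-adjoint operator $x\mapsto\sum_jy_j(x)u_j-\sum_jz_j(x)v_j$. So $A_0$ agrees on $C$ with the gradient of a continuous quadratic function $\varphi_0$. Put $\varphi=\varphi_0+\sum_j\psi_j$. Since $0\le\psi_j\le2^{-j-1}$, this function is continuous on $C$.

By (3.12) and Lemma 3.3, the partial sums of $\sum_j\nabla\psi_j$ are uniformly bounded on each segment. Dominated convergence then gives (4.2) with $\nabla\varphi=A$. As $A$ is $1$-strongly monotone, $\varphi$ is strongly convex and $\varphi(x)-\varphi(\xi)\ge\frac12\|x-\xi\|^2$ on $C$. Now (4.4) follows from (3.2). □

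The choice $\varepsilon_n=0$ is allowed in (b). Thus the ordinary gradient projection method also fails on this function for every sequence of step sizes, including those produced by any line search along the projection arc.
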